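Claude

*Autonomous unpublished manuscript*

MSC: 68Q17, 90C20, 62G08

# Optimal sparse convex regression on a uniform grid has no polynomial algorithm under the Exponential Time Hypothesis

**Abstract**

Sparse convex regression asks for the convex vector with at most $k$ knots that is closest to a given vector $y$. The points are equally spaced, the weights are equal, and $k$ is part of the input. We prove that, under the Exponential Time Hypothesis, this problem cannot be solved exactly in polynomial time and is not fixed-parameter tractable in $k$. The same holds if convexity is dropped or if the knots may be arbitrary real numbers. Under the same hypothesis, the versions with a penalty per knot have no polynomial algorithm either. These include the standard least squares problem of detecting changes in slope. In contrast, if $y$ contains Gaussian noise of known level $\sigma$, the optimal convex fit with at most $k$ knots on the grid can be found with probability at least $1-\alpha$, in a number of arithmetic operations polynomial in $n$, $\|y\|/\sigma$ and $1/\alpha$.

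**Keywords:** convex regression, sparsity, piecewise linear regression, changes in slope, Exponential Time Hypothesis.

**Introduction.** For $z=(z_0,\dots,z_n)^\top$ put
$$\kappa_t(z)=\langle d_t,z\rangle=z_{t-1}-2z_t+z_{t+1},\qquad 0<t<n.$$
The vector $z$ is convex if all $\kappa_t(z)\ge0$, and $t$ is a knot of $z$ if $\kappa_t(z)\ne0$. Given $y$ and $k$, the problem of optimal sparse convex regression is
$$\|z-y\|^2\to\min,\qquad z\text{ convex with at most }k\text{ knots}.\tag{1}$$

The feasible vectors are sampled broken lines $f(t)=a+bt+\sum_j\beta_j(t-t_j)_+$ with integer knots $t_j$ and positive kinks $\beta_j$. We may allow real knots, or kinks of either sign, or both. Together with (1), this gives four *budget problems*. Replacing the bound $k$ by a given penalty $\Lambda$ per knot gives four *penalized problems*.

Gudkov, Mironov, Sidorov and Tyshkevich [1] seek a convex fit that is sparse, optimal and computable in polynomial time. They impose no bound on the number of knots, so their problem is a convex quadratic program. Greedy algorithms for sparse fits [2] do not guarantee optimality. This raises the question whether optimality and polynomial time are compatible when the sparsity is prescribed.

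If the pieces need not meet, dynamic programming finds the best piecewise linear fit. For continuous fits there are discretized dynamic programs [3], approximation schemes [4], heuristics for the convex case [5] and mixed-integer formulations [6]. The exact dynamic programs of Fearnhead, Maidstone and Letchford [7] and of Troeng and Fält [8] behave polynomially in experiments. Recent exact algorithms treat quadratic problems with indicators on structured graphs [9] and a different, multi-dimensional slope change problem [10]. Sparse least squares is NP-hard when the matrix is part of the input [11], but in (1) the matrix is determined by $n$. We know of no earlier hardness result for any of the eight problems with equal spacing and equal weights.

We prove two results.

- Under the Exponential Time Hypothesis (ETH), none of the eight problems has a polynomial algorithm, and none of the budget problems is fixed-parameter tractable in $k$ (Theorem 1).
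- If the data contain Gaussian noise of known level $\sigma$, problem (1) can be solved exactly with probability at least $1-\alpha$, using a number of arithmetic operations polynomial in $n$, $\|y\|/\sigma$ and $1/\alpha$ (Theorem 2).

The obstacle to a lower bound is that on a uniform grid the influence of one piece on another decays geometrically [12]. A reduction must therefore carry exponentially small signals, and a change of knots normally disturbs them. We find many knot patterns that transmit a signal almost identically, and we construct data that force the fit to choose among these patterns.

## 1. Data that force a choice of knots.

**Preliminary analysis.** We divide $[0,n]$ into $B$ blocks of length $8h$, so that $n=8Bh$, and we put $k=8B-1$. There will be one knot at each junction of two blocks. Inside a block there will be seven knots, which move together by a shift $\delta\in\{2,4,\dots,D\}$. Throughout Sections 1 and 2, the even integer $D$ exceeds a large absolute constant, and the integer $h$ satisfies
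$$h\ge(kD)^{C_0}\tag{2}$$
for a large absolute constant $C_0$. Constants in $O(\cdot)$ are absolute. The letter $P$ denotes quantities bounded by fixed powers of $kD$, with exponents independent of $C_0$.

On an interval with integer ends, let $\langle f,g\rangle_*$ be the sum of $f(t)g(t)$ over its integer points, with the two end terms halved. Given integer knots in the interval, their *form* $Q(u,u')$ is the least value of $\|f\|_*^2$ over broken lines with knots among them and end values $u,u'$. It is a quadratic form, and
$$Q(u,u')\ge\tfrac12(u^2+u'^2).\tag{3}$$

On the block $[0,8h]$, let $S_\delta$ be the space of broken lines with knots among $jh+\delta$, $1\le j\le7$, and let $Q_\delta$ be the corresponding form. Put $p=1+4\zeta+\zeta^2$ and $\Omega=3(1-\zeta^2)/p$. Define $\beta_j(x)$ and $\omega_j$ by the polynomial identities
$$\sum_{j=1}^7\beta_j(x)\zeta^j=\zeta p^3\Big(1+x\Omega+\frac{x^2\Omega^2}2+\frac{x^3\Omega^3}6\Big),\qquad \sum_j\omega_j\zeta^j=\zeta^2p^2.$$
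Here $\Omega$ is the symbol of the linear finite element scheme for the transport equation, whose high order of accuracy is classical [13]. Writing $\beta_j=\beta_j(0)$, we have
$$(\beta_1,\dots,\beta_7)=(1,12,51,88,51,12,1),\qquad(\omega_1,\dots,\omega_7)=(0,1,8,18,8,1,0),$$
$$\beta_j=\omega_{j-1}+4\omega_j+\omega_{j+1},\qquad 1\le j\le7.\tag{4}$$
For $0\le\delta\le D$ put
$$F_\delta(t)=\sum_{j=1}^7\beta_j(\delta/h)\,(t-jh-\delta)_+ .$$
By (2), this function is convex.

**Lemmas.** The first lemma moves the seven knots at almost no cost and with no effect outside the block.

LEMMA 1. *The function $F_\delta-F_0$ vanishes at both ends of the block and is orthogonal to all affine functions. Moreover, for $1\le j\le7$,*
$$\langle F_\delta-F_0,(\cdot-jh-\delta)_+\rangle_*=\tfrac14h\delta^2\omega_j+O(D^3),\qquad \|F_\delta\|_*^2-\|F_0\|_*^2=O(D^3).$$

*Proof.* Put $x=\delta/h$. For $\zeta=e^s$ we have $\Omega=-3\sinh s/(2+\cosh s)=-s+O(s^5)$. Hence
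$$\sum_j\beta_j(x)e^{(j+x)s}=\sum_j\beta_je^{js}+O(s^4),$$
so the moments $\sum_j\beta_j(x)(j+x)^i$, $0\le i\le3$, do not depend on $x$.

Let $\Gamma(t)=(t_+^3-t_+)/6$, whose centered second difference on the integers is $t_+$. Define
$$G(t)=\sum_j\beta_j(x)\Gamma(t-jh-\delta)-\sum_j\beta_j\Gamma(t-jh).$$
The second difference of $G$ is $F_\delta-F_0$. By the moment identities, both functions vanish outside $(h,7h+\delta)$. Summation by parts gives
$$\langle F_\delta-F_0,f\rangle_*=\sum_tG(t)\kappa_t(f).\tag{5}$$
This proves the orthogonality.

We next compute $G$ at the old and new knots. The linear part of $\Gamma$ contributes $-(F_\delta-F_0)/6=O(D)$. The sequences $i_+^3/6$, $i_+^2/2$ and $i_+$ have the generating functions
$$A_3=\frac{\zeta p}{6(1-\zeta)^4},\qquad A_2=\frac{\zeta(1+\zeta)}{2(1-\zeta)^3},\qquad A_1=\frac{\zeta}{(1-\zeta)^2}.$$
They satisfy $\Omega A_3=A_2$ and $\Omega A_2-A_1=\zeta/(2p)$. Up to $O(x^3)$, the cubic parts of $G(jh+\delta)/h^3$ and $G(jh)/h^3$ are the coefficients of $\zeta^j$ in
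$$\zeta p^3\Big[\big(1+x\Omega+\tfrac12x^2\Omega^2\big)A_3-\big(A_3+xA_2+\tfrac12x^2A_1\big)\Big]=\tfrac14x^2\zeta^2p^2$$
and
$$\zeta p^3\Big[\big(1+x\Omega+\tfrac12x^2\Omega^2\big)\big(A_3-xA_2+\tfrac12x^2A_1\big)-A_3\Big]=-\tfrac14x^2\zeta^2p^2+O(x^3),$$
respectively. Thus
$$G(jh+\delta)=\tfrac14h\delta^2\omega_j+O(D^3),\qquad G(jh)=-\tfrac14h\delta^2\omega_j+O(D^3).$$
The first estimate of the lemma follows from (5). For the second, take $f=F_\delta+F_0$ in (5). Since $\beta_j(x)=\beta_j+O(D/h)$, the main terms cancel. □

The next lemma lets us prescribe the cost of each shift exactly.

LEMMA 2. *Let $|\alpha|,|\alpha'|,|\gamma|\le h^{-2}$. There are numbers*
$$\mu_j=-\tfrac14h\delta^2\omega_j+O(D^3),\qquad1\le j\le7,\tag{6}$$
*with the following property. Over all $f\in S_\delta$ such that $f-F_0$ has end values $u,u'$,*
$$\min\Big[\|f-F_0\|_*^2+2\sum_j\mu_j\kappa_{jh+\delta}(f)\Big]=Q_\delta(u-\alpha,u'-\alpha')+\gamma.\tag{7}$$
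*The $\mu_j$ are obtained by rational operations and one square root.*

*Proof.* Let $H_j\in S_\delta$ be the hat function of height one at the $j$th knot. The hats $H_2,\dots,H_6$ are translates of one another.

Take the affine function with end values $\alpha,\alpha'$ and subtract a combination of $H_2$ and $H_6$ to make it orthogonal to the affine functions. The result $\chi$ has the same end values and is $O(h^{-2})$ uniformly.

The function $\psi=H_3-2H_4+H_5$ is also orthogonal to the affine functions. It satisfies $\|\psi\|_*^2=O(h)$ and
$$\langle\psi,F_\delta\rangle_*=\sum_tH_4(t)\big[F_\delta(t-h)-2F_\delta(t)+F_\delta(t+h)\big]\ge h\beta_4(\delta/h)\sum_tH_4(t)^2\ge h^2.$$
By Lemma 1, $\|F_\delta+\chi\|_*^2-\|F_0\|_*^2+\gamma=O(D^3)$. Solving a quadratic equation, we therefore find $\tau=O(D^3/h^2)$ such that $\Phi=F_\delta+\chi+\tau\psi$ satisfies $\|\Phi\|_*^2=\|F_0\|_*^2-\gamma$.

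Put $\mu_j=-\langle\Phi-F_0,(\cdot-jh-\delta)_+\rangle_*$. Lemma 1 gives (6). Since $\Phi-F_0$ is orthogonal to the affine functions, the bracket in (7) equals
$$\|f-F_0\|_*^2-2\langle\Phi-F_0,f\rangle_*=\|f-\Phi\|_*^2+\gamma.$$
Here $f-\Phi$ ranges over the elements of $S_\delta$ with end values $u-\alpha$ and $u'-\alpha'$. □

A *chain* specifies, for each block $b$, a nonempty set of options $\delta\in\{2,4,\dots,D\}$ and an affine function $\ell_{b,\delta}(u,u')$ for each option. Its *value* is
$$E^*=\min\Big[\tfrac12u_0^2+\tfrac12u_B^2+\sum_{b=1}^B(Q_{\delta_b}+\ell_{b,\delta_b})(u_{b-1},u_b)\Big],\tag{8}$$
where the minimum is over the options $\delta_b$ and the real numbers $u_b$. By (3), each $Q_\delta+\ell_{b,\delta}$ can be written as the right side of (7). We call the chain *small* if all the resulting $\alpha,\alpha',\gamma$ are at most $h^{-2}$ in absolute value. Replacing them by $\rho\alpha,\rho\alpha',\rho^2\gamma$ multiplies $E^*$ by $\rho^2$, so every chain can be made small.

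We now turn a small chain into data. Extend $\beta_j$ and $\omega_j$ with period 8, setting $\beta_8=1$ and $\omega_8=0$. Put
$$y^0(t)=\sum_{j=1}^k\beta_j(t-jh)_+.$$
On each block, $y^0$ is a translate of $F_0$ plus an affine function. Call an integer *allowed* if it is a junction or a knot of an option. No two allowed points are adjacent. Define $\mu(t)$ for $0<t<n$ as follows:

- at junctions, $\mu(t)=0$;
- at the knots of an option, $\mu(t)$ is given by Lemma 2;
- at all other integers, $\mu(t)=h(kD)^3$.

Put $y=y^0-\sum_t\mu(t)d_t$. Then
$$\|f-y\|^2=C_y+\mathcal E(f),\qquad\mathcal E(f)=\|f-y^0\|^2+2\sum_t\mu(t)\kappa_t(f),\tag{9}$$
where $C_y=\|y-y^0\|^2-2\sum_j\beta_j\mu(jh)$.

LEMMA 3. *For these data, all four budget problems have the optimal value $C_y+E^*$. With $\Lambda=\lfloor h^{5/2}\rfloor$, all four penalized problems have the optimal value $C_y+E^*+k\Lambda$.*

*Proof.* Call a broken line *coherent* if on each block it belongs to the space of one option. By Lemma 2, the least value of $\mathcal E$ on coherent lines is $E^*$. Taking all $u_b=0$ shows that $E^*\le1$.

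Let $f$ be any broken line with at most $k$ real knots and $\mathcal E(f)\le1$. For the first assertion, it suffices to show that $f$ is convex and that some coherent line is at least as good.

*Step 1: convexity.* The vector $y-y^0$ has $O(kD)$ nonzero entries, so $\|y-y^0\|\le hP$. Also $C_y\le\|y-y^0\|^2$, and hence $\|f-y^0\|\le hP$.

If $f$ has no knot in $(jh-h/4,jh+h/4)$, this interval contributes at least a constant times $h^3$ to $\|f-y^0\|^2$. This is impossible by (2). So each of these $k$ intervals contains exactly one knot $t_j$, and there are no other knots.

Let $w_j$ be the affine function that equals $f-y^0$ on the middle half of $[jh,(j+1)h]$. On this interval,
$$|w_j|=O\big(h^{-1/2}\|f-y^0\|\big),\qquad|w_j'|=O\big(h^{-3/2}\|f-y^0\|\big).\tag{10}$$
The kink of $f$ at $t_j$ is $\tilde\beta_j=\beta_j+w_j'-w_{j-1}'$, which therefore lies in $[\beta_j/2,2\beta_j]$. Thus $f$ is convex.

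*Step 2: moving the knots to allowed points.* Interpolate $\mu$ linearly. The sum in (9) then equals $\sum_j\tilde\beta_j\mu(t_j)$. Since $\mu\ge-O(hD^2)$, the inequality $\mathcal E(f)\le1$ gives
$$\|f-y^0\|^2=O(khD^2),\qquad\mu(t_j)\le O(khD^2).\tag{11}$$
Hence each $t_j$ is at a distance $s_j<1$ from an allowed point. Move the knots to these points, keeping the kinks and the leftmost piece, and put $s=\sum_js_j\le k$.

The function changes by $O(s)$ uniformly. By (11), $\|f-y^0\|^2$ increases by at most $O(shk^2D)$. The second term of $\mathcal E$ decreases by at least $sh(kD)^3/2$. So $\mathcal E$ does not increase, and we may assume that all $t_j=jh+x_j$ are allowed.

*Step 3: coherence.* By (10) and (11), $|w_j|\le P$ and $|w_j'|\le P/h$. It follows that $\tilde\beta_j=\beta_j+O(P/h)$ and
$$\|f-y^0\|^2\ge\sum_{j=0}^k\int_{jh}^{(j+1)h}w_j^2-P.$$
Continuity of $f$ at $t_j$ gives $w_{j-1}(jh)-w_j(jh)=J_j+O(P/h)$, where $J_j=\beta_jx_j$.

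In terms of the end values of $w_j$, its integral has the matrix $\frac h6\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, whose inverse is $\frac2h\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. By Lagrange multipliers, the least sum of the integrals for given jumps $J$ is $\frac h2J^\top T^{-1}J$. Here $T$ is the $k\times k$ tridiagonal matrix with diagonal entries 4 and off-diagonal entries 1. Together with (6), this yields
$$\mathcal E(f)\ge\frac h2\Big[J^\top T^{-1}J-\sum_j\beta_j\omega_jx_j^2\Big]-P.$$
Put $v_j=\omega_jx_j$. By (4), the bracket equals
$$\sum_j\omega_j\omega_{j+1}(x_j-x_{j+1})^2+(J-Tv)^\top T^{-1}(J-Tv).$$
Number the knots of a block from 1 to 7. The first sum is at least 1 unless $x_2=\dots=x_6$. The vector $J-Tv$ has the entries $x_1-x_2$ and $x_7-x_6$, and the eigenvalues of $T$ lie in $[2,6]$. So the bracket is at least $1/6$ unless $f$ is coherent. By (2) and $\mathcal E(f)\le1$, the line $f$ is coherent.

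*Step 4: penalties.* The best fit with $k$ knots has squared error at most $h^2P<\Lambda$, so additional knots do not pay. A line with $k-i$ knots, $i\ge1$, misses at least $i$ of the intervals in Step 1. Its squared error is at least a constant times $ih^3$, which exceeds $i\Lambda+h^2P$. So fewer knots do not pay either. □

## 2. The complexity analysis of sparse convex regression.

**Lemmas.** Lemma 3 gives us control of the affine terms in (8), but not of the forms $Q_\delta$. We therefore group blocks together. A *word* is a sequence of $L$ shifts from $\{2,4,\dots,D\}$. Its form is that of $L$ consecutive blocks with these shifts and with knots at their junctions.

The next proof adapts the counting argument for the Prouhet–Tarry–Escott problem [14]. It also uses the sunflower lemma [15]: among more than $L!(N-1)^L$ distinct sets of size $L$, there are $N$ whose pairwise intersections all coincide. The usual proof finds them in time polynomial in the size of the family.

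LEMMA 4. *Let $r\ge4$, $L=4r^2$ and $K=45^{8L}$. Let $N\ge2^{200r}$ be a power of two, and let $D=N^4$. In time $D^{O(L)}$ one can find $N$ distinct words, with forms $Q^1,\dots,Q^N$, such that:*

*(a) at each position, their letters are either all equal or all different;*

*(b) writing $Q^1=au^2+2buu'+cu'^2$, the corresponding coefficients of every $Q^s$ differ from $a,b,c$ by at most $\eta=2hK^2(D/h)^r$;*

*(c) $K^{-2}(a+c)\le|b|\le a$.*

*Proof.* To a form $Q=au^2+2buu'+cu'^2$ with $b\ne0$ assign the matrix
$$-\frac1b\begin{pmatrix}c&ac-b^2\\1&a\end{pmatrix}.$$
It maps $(-\frac12\partial_uQ,u)$ to $(\frac12\partial_{u'}Q,u')$. So these matrices multiply when intervals are joined and the value at the common knot is minimized out.

A single piece of length $l$ has $a=c=(2l^2+1)/(6l)$ and $b=(l^2-1)/(6l)$. Put $\xi=1/h$ and $g=l/h$, and measure the first coordinate in units of $h/6$. The matrix of the piece becomes
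$$-\frac1{g^2-\xi^2}\begin{pmatrix}2g^2+\xi^2&3g(g^2+2\xi^2)\\g&2g^2+\xi^2\end{pmatrix}.\tag{12}$$

A word has $8L$ pieces, each with $g=1$ or $g=1\pm\delta\xi$. Let $X$ be the ordered product of the polynomial matrices in (12), and let $R=\prod(g^2-\xi^2)$. The form of the word has coefficients
$$a=\frac{hX_{22}}{6X_{21}},\qquad b=-\frac{hR}{6X_{21}},\qquad c=\frac{hX_{11}}{6X_{21}}.\tag{13}$$

Regard $X_{11},X_{21},X_{22},R$ as integer polynomials in $\xi$. For complex $|\xi|\le1/D$ we have $|g|\le2$, and the absolute row sums of each polynomial matrix are at most 45. So the four polynomials are bounded by $K$ on this disk. By Cauchy's inequality, their coefficients of $\xi^j$ are at most $KD^j$ in absolute value.

Classify the $(D/2)^L$ words by these four polynomials modulo $\xi^r$. The number of classes is at most
$$(3K)^{4r}D^{2r^2}\le2^{180rL}D^{L/2}.$$
Some class therefore contains at least $(N^2/2^{180r+1})^L\ge(LN)^L$ words, and we find it by enumeration. View each word as a set of pairs (position, letter). The sunflower lemma gives $N$ words in this class that satisfy (a).

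At $\xi=1/h$, corresponding polynomials of two of these words differ by at most
$$2K\sum_{j\ge r}(D/h)^j\le4K(D/h)^r.$$
At this point every $g\ge0.9$, and the entries of the polynomial matrices are positive. Hence $X_{21}\ge1$ and $2^{-8L}\le R\le X_{22}$. Now (b) and (c) follow from (13). □

From now on $B=mL$, and the blocks form $m$ groups of $L$. The next lemma makes each group choose one of the $N$ words.

LEMMA 5. *Let $\ell^{is}$, for $1\le i\le m$ and $1\le s\le N$, be rational affine functions. Put*
$$E'=\min_{s_i,u_i}\Big[\tfrac12u_0^2+\tfrac12u_m^2+\sum_{i=1}^m(Q^{s_i}+\ell^{is_i})(u_{i-1},u_i)\Big].\tag{14}$$
*One can construct a chain with $\min(E^*,1)=\min(E',1)$. The bit lengths of its coefficients are polynomial in $k$, $\log h$ and the largest bit length of an $\ell^{is}$. The construction time is polynomial in these quantities and $N$.*

*Proof.* Cut each group into segments so that each segment contains exactly one position at which the words differ. The block at that position gets $N$ options, one for each word. Every other block gets its common letter as its only option, with zero affine term.

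We first show that each option of a segment can be given any affine term in the segment's end values $u,u'$. Consider the minimizer that defines the form of the segment. Let $v,v'$ be its values at the ends of the distinguished block. They are linear functions of $u,u'$.

The map $(u,u')\mapsto(v,v')$ is invertible. Indeed, if $v=v'=0$, the minimizer vanishes on that block. Its normal equations are tridiagonal with nonzero off-diagonal entries, so it vanishes on the whole segment.

An affine term $\ell$ on the distinguished block adds $\ell(v,v')$ plus a constant to the minimized cost of the segment. By invertibility, a suitable $\ell$ produces any desired affine function of $u,u'$.

Now write $Q^s+\ell^{is}=Q^s(u-\alpha_{is},u'-\alpha'_{is})+\gamma_{is}$. In group $i$, assign to option $s$ the target $\alpha_{is}$ at the left end, $\alpha'_{is}$ at the right end, and $sA$ at each interior cut. Give each segment, under option $s$, a cost equal to its form evaluated at the deviations of its end values from their targets. Add $\gamma_{is}$ to the cost of the first segment.

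If all segments of the group choose $s$, minimizing over the interior cuts gives exactly $Q^s+\ell^{is}$. If two adjacent segments in a group choose differently, (3) shows that the total cost is at least $A^2/4-m\max|\gamma_{is}|$. Choose an integer $A$ that makes this at least 1. All steps are rational linear algebra in dimension $O(k)$, which gives the stated bounds. □

LEMMA 6. *Let $\sigma_{is}$ be integers with $|\sigma_{is}|\le W$, where $W\ge1$. Suppose that*
$$\eta\le\frac{K^{-4m}}{200m^4W^2}.\tag{15}$$
*There are explicit rational affine functions $\ell^{is}$ such that $E'\le1/(25m)$ if $\sum_i\sigma_{is_i}=0$ for some choice of the $s_i$, and $E'\ge2/(25m)$ otherwise.*

*Proof.* Let $a,b,c$ be the coefficients of $Q^1$. Starting from $e_0=0$ and $\pi_0=1$, define
$$a_i=a+e_{i-1},\qquad e_i=c-b^2/a_i,\qquad\pi_i=-\pi_{i-1}b/a_i.$$
Then $0\le e_i\le c$, and $a_i\ge1/2$ by (3). Lemma 4(c) gives $K^{-2m}\le|\pi_i|\le1$. With $U_i=\pi_iu_i$, completing squares gives
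$$Q^1(u_{i-1},u_i)+e_{i-1}u_{i-1}^2-e_iu_i^2=a_i\pi_{i-1}^{-2}(U_{i-1}-U_i)^2.$$
Take
$$\ell^{is}=a_i\pi_{i-1}^{-2}\big[2\sigma_{is}(U_{i-1}-U_i)+\sigma_{is}^2\big].$$
If every $Q^s$ were equal to $Q^1$, the bracket in (14) would be
$$V=\tfrac12U_0^2+\sum_{i=1}^ma_i\pi_{i-1}^{-2}(U_{i-1}-U_i+\sigma_{is_i})^2+\big(e_m+\tfrac12\big)\pi_m^{-2}U_m^2.$$
This is a sum of $m+2\le3m$ squares with weights at least $1/2$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_i\sigma_{is_i}\Big)^2\le6mV,\qquad\max_i|U_i|\le mW+\sqrt{6mV}.$$
By Lemma 4(b) and (15), the true bracket differs from $V$ by at most
$$4m\eta K^{4m}\big(2m^2W^2+12mV\big)\le\frac1{25m}+\frac V4.$$

If a zero sum exists, let the $U_i$ be its partial sums. Then $V=0$, so $E'\le1/(25m)$. Otherwise $V\ge1/(6m)$ for every choice, and $E'\ge\frac1{8m}-\frac1{25m}\ge\frac2{25m}$. □

**The lower bound.** ETH asserts that for some $\varepsilon_0>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\varepsilon_0v})$. The sparsification lemma [16] and the standard reduction from 3-SAT to Subset Sum give the following consequence. For some $\varepsilon_1>0$, Subset Sum with $M$ nonnegative integers and a target, all below $2^M$, cannot be decided in time $O(2^{\varepsilon_1M})$.

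THEOREM 1. *Assume ETH. Consider any of the four budget problems with integer data $y$, and let $I$ be the bit length of the input. No algorithm decides whether the optimal value is at most a given number*

*(i) in time $I^{o((\log I)^{1/3})}$, or*

*(ii) in time $\varphi(k)\,I^{o(k^{1/4})}$, for any function $\varphi$.*

*Statement (i) also holds for the four penalized problems.*

*Proof.* Fix a rational $\varepsilon\in(0,1)$. Take a Subset Sum instance as above with $M$ large, and an integer $r\ge4$ with $200r^4\le\varepsilon M$. Put
$$\nu=\lceil\varepsilon M/r^2\rceil,\quad N=2^\nu,\quad D=N^4,\quad L=4r^2,\quad m=\lceil M/\nu\rceil.$$
Then $\nu\ge200r^2$ and $Lm\le8r^4/\varepsilon\le M$. In particular,
$$k=8Lm-1\le64r^4/\varepsilon,\qquad K^m=2^{O(M)},\qquad D^L\le2^{32\varepsilon M}.$$

Split the numbers into $m$ groups of size $\nu$, padding with zeros. Let $\sigma_{i1},\dots,\sigma_{iN}$ be the subset sums of group $i$, with the target subtracted in the first group. The instance is solvable exactly when some choice gives $\sum_i\sigma_{is_i}=0$. We may take $W=(M+1)2^M$.

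Put $h=2^{\lceil CM/r\rceil}$ for a large absolute constant $C$. Since $kD=2^{O(M/r)}$, condition (2) holds. Also $h\ge D^2$, so $h(D/h)^r\le h^{-r/4}\le2^{-CM/4}$. This gives (15).

Apply Lemmas 4, 6 and 5, in this order. They give a chain whose coefficients have $M^{O(1)}$ bits. Make it small with a factor $\rho=2^{-M^{O(1)}}$, and form the data $y$. By Lemma 3, the optimal value is at most $C_y+\rho^2/(25m)$ for a solvable instance and at least $C_y+2\rho^2/(25m)$ otherwise. In the penalized problems, $k\Lambda$ is added to both bounds.

The distance from $y$ to any set is 1-Lipschitz in $y$, and $\|y\|\le2^{O(M)}$. We may therefore round $y$, and a threshold midway between the two bounds, to $M^{O(1)}$ binary places without changing the answer. Scaling makes all numbers integers. The reduction takes time $2^{O(\varepsilon M+M/r)}$, and its output has
$$\log I=O(M/r),\qquad k\le64r^4/\varepsilon.$$

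Choose $\varepsilon$ so small that, for all large $r$, the reduction takes time at most $2^{\varepsilon_1M/2}$.

For (i), take $r=\lfloor(\varepsilon M/200)^{1/4}\rfloor$. Then $\log I$ is at most a constant times $M^{3/4}$, so the assumed algorithm runs in time $2^{o(M)}$.

For (ii), take $r$ to be a large constant. Then $k$ is bounded, and the algorithm runs in time $O(2^{c_rM})$, where $c_r\to0$ as $r\to\infty$.

In both cases Subset Sum is decided in time $O(2^{\varepsilon_1M})$, contrary to ETH. □

## 3. An exact algorithm for noisy data.

**Lemmas.** The instances above rely on extremely close ties. We now show that noise removes this difficulty in problem (1). The first lemma is the discretized dynamic program of [3], with a correction that preserves convexity.

LEMMA 7. *For $0<\eta\le1$, a feasible vector for (1) with squared error within $\eta$ of the optimum can be found in a number of arithmetic operations polynomial in $n$, $\|y\|$ and $1/\eta$.*

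*Proof.* An optimal $z^*$ is the projection of $y$ on a convex cone, so $\|z^*\|\le\|y\|$ and $\|y-z^*\|\le\|y\|$. Call its knots and the points $0,n$ nodes. The broken line that interpolates $t^2$ at the nodes has all its kinks at least 2.

Add $\epsilon$ times this line to $z^*$, and round the values at the nodes to the nearest multiples of $\epsilon$. Rounding changes each kink by at most $2\epsilon$. So the result is feasible, and it is uniformly within $\epsilon(n^2+1)$ of $z^*$.

The best feasible vector whose node values are multiples of $\epsilon$, bounded by $\|y\|+\epsilon(n^2+1)$, is found by dynamic programming. A state records the last two nodes, their values and the number of knots used. It suffices to take $1/\epsilon$ polynomial in $n$, $\|y\|$ and $1/\eta$. □

Problem (1) maximizes $\Psi_y(z)=\langle y,z\rangle-\frac12\|z\|^2$ over its feasible set. Fix $t$ and write $y(s)=y+sd_t$.

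LEMMA 8. *Suppose that some optimizer $z$ for $y(s)$ has a knot at $t$, and let $s'>s$. Then every optimizer $z'$ for $y(s')$ satisfies $\kappa_t(z')\ge(s'-s)/(2n^3)$.*

*Proof.* Let $\phi=(\cdot-t)_+$, so that $\|\phi\|^2\le n^3$. The vector $z+a\phi$ is feasible for all $a\ge-\kappa_t(z)$, and hence $\langle y(s)-z,\phi\rangle=0$. Taking $a=(s'-s)/n^3$, we obtain
$$\Psi_{y(s)}(z)+\frac{(s'-s)^2}{2n^3}\le\Psi_{y(s')}(z+a\phi)\le\Psi_{y(s')}(z')\le\Psi_{y(s)}(z)+(s'-s)\kappa_t(z').\qquad\square$$

**The algorithm and its optimality.**

THE ALGORITHM FOR SPARSE CONVEX REGRESSION WITH NOISY DATA

**begin**
- Input $y$, $k$, the noise level $\sigma>0$ and $\alpha\in(0,1)$;
- replace $y$ by $y/\sigma$, and put $\tau=\alpha/(4n)$ and $\eta=\tau^2/(8n^3)$;
- compute $z$ by Lemma 7;
- put $S=\{t:\kappa_t(z)>\tau/(4n^3)\}$;
- return $\sigma$ times the ordinary least squares broken line with knots in $S$;

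**end**

The analysis uses the isolation argument of [17] and its use in smoothed analysis [18].

THEOREM 2. *Let $y\sim N(\theta,\sigma^2\mathrm{Id})$, with $\theta$ and $k$ arbitrary. With probability at least $1-\alpha$, the algorithm returns the exact solution of (1). Its number of real arithmetic operations is polynomial in $n$, $\|y\|/\sigma$ and $1/\alpha$.*

*Proof.* We may take $\sigma=1$. Let $s_t$ be the infimum of those $s$ for which some optimizer for $y+sd_t$ has a knot at $t$. Adding $ad_t$ to $y$ decreases $s_t$ by $a$. So, given the component of $y$ orthogonal to $d_t$, the variable $s_t$ is either infinite or normal with variance $1/6$. In the latter case its density is below 1. With probability at least $1-\alpha$, we therefore have $|s_t|>2\tau$ for all $t$. Assume that this holds.

Suppose $s_t<-2\tau$. By Lemma 8, every optimizer for $y$ has a knot at $t$, and an optimizer $z^-$ for $y-\tau d_t$ has $\kappa_t(z^-)\ge\tau/(2n^3)$. Comparing $z$ with $z^-$ gives
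$$\kappa_t(z)\ge\kappa_t(z^-)-\eta/\tau\ge3\tau/(8n^3).$$

Suppose $s_t>2\tau$. Then no optimizer for $y$ or for $y+\tau d_t$ has a knot at $t$. Comparing $z$ with an optimizer for $y+\tau d_t$ gives $\kappa_t(z)\le\eta/\tau=\tau/(8n^3)$.

Thus $S$ is the knot set of every optimizer. Since its kinks on $S$ are positive, an optimizer is the ordinary least squares fit with these knots. The operation count follows from Lemma 7. □

**Conclusion.** Under ETH, convex regression cannot combine a prescribed number of knots, exact optimality and polynomial worst-case time, even with equal spacing and equal weights. The same instances apply to continuous piecewise linear regression without convexity. Hence, under ETH, the polynomial behavior observed in [7, 8] cannot hold for all inputs. For data with Gaussian noise and polynomially bounded $\|y\|/\sigma$, problem (1) is nevertheless exactly solvable in polynomially many operations with high probability. We have not proved NP-hardness on the uniform grid, and we do not claim that the exponents $1/3$ and $1/4$ in Theorem 1 are optimal.
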